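# The minimax rate of density estimation in observation-driven GARCH-type and deconvolution models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stationary density of the volatility in a GARCH-type model is usually estimated by deconvolution, with the i.i.d. deconvolution rate as the benchmark. For Gaussian innovations this rate is logarithmic. We determine the minimax rate, under the mean integrated squared error (MISE) over Besov balls of smoothness $s$, when the volatility is an unknown $\beta$-Hölder function of $d$ past observations. It is $n^{-2s/(2s+2\rho_*+1)}$, where $\rho_*$ is an explicit function of $s$ and $d/\beta$, the same for all regular noises. The rate is exact up to constants for $s>(d-\beta)/(d+2\beta)$, and up to a factor $n^{o(1)}$ otherwise. As $d/\beta$ grows, $\rho_*$ undergoes infinitely many phase transitions. The same result holds for Gaussian deconvolution with an autoregressive signal.

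**AMS subject classifications:** Primary 62G07, 62C20; secondary 62M10.

**Keywords and phrases:** Volatility density, Deconvolution, Minimax rate, $\alpha$-mixing, Wavelets, Higher-order bias correction.

## 1. Introduction

We observe $V_1,\dots,V_n$ from a strictly stationary process. Each $V_t$ is a noisy version of a latent variable $\theta_t$, whose density $f$ is to be estimated. The two standard examples are the deconvolution model $V_t=\theta_t+\epsilon_t$ and the GARCH-type model $V_t=\sigma_t^2Z_t$, where $\theta_t=\sigma_t^2$.

For i.i.d. data, the smoothness of the noise determines the difficulty of the problem. The MISE is of order $n^{-2s/(2s+2\rho+1)}$ for an ordinary smooth noise of degree $\rho$, and logarithmic for a supersmooth one (Fan, 1991; Fan and Koo, 2002). Deconvolution estimators were carried over to GARCH-type models by van Es et al. (2005), Comte et al. (2008) and Chesneau (2013a). Chesneau (2013b), our starting point, treats both examples by a single theorem: under exponential $\alpha$-mixing, wavelet hard thresholding attains the ordinary smooth i.i.d. rate up to a logarithm.

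These results show that dependence need not make the problem harder. They leave open whether the i.i.d. rate is optimal. In an ARCH model the latent variable is a function of past observations, so the dependence carries information about it. Estimating that function is a well-studied problem (Härdle and Tsybakov, 1997; Deng et al., 2026), but we know of no determination of the minimax rate for $f$.

We obtain this rate when the function is $\beta$-Hölder, $0<\beta\le1$, in $d$ lags. Put $\kappa=d/\beta$ and

$$
\rho_*=\sup_{k\in\{1,2,\dots\}}\min(k,\rho_k),\qquad
\rho_k=1+\frac{k-1}{2k}\Big(\kappa\Big(1+\frac sk\Big)-2s-1\Big).\tag{1.1}
$$

The problem is then as hard as an i.i.d. deconvolution of degree $\rho_*$, even if the noise is Gaussian. For a Lipschitz ARCH(1) model the rate is $n^{-2s/(2s+3)}$. For a Lipschitz ARCH$(2k+1)$ model and $s\ge4$, it is $n^{-2s/(2s+2k+1)}$.

Formula (1.1) comes from expanding the wavelet coefficients of $f$ around a pilot predictor of $\theta_t$. The term of order $k$ can be estimated from single observations, using the known moments of the noise, at the price of a degree of ill-posedness $k$. It can also be estimated from groups of observations with similar pasts, at the price $\rho_k$. We take the cheaper method at each order, and prove that no estimator does better.

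Several ingredients come from the theory of functional estimation. Expansions around a pilot appear in Birgé and Massart (1995), and truncated multiresolution expansions in Kerkyacharian and Picard (1996) and Robins et al. (2008). Priors with matching moments are used by Lepski et al. (1999) and Cai and Low (2011). Our lower bound meets two further obstacles: a perturbation changes the stationary law of the lags, and a rough perturbation must leave $f$ smooth.

Section 2 fixes the wavelet notation. Section 3 contains the estimator and the main theorems, and Section 4 applies them to the two examples. All proofs are in Section 5.

## 2. Wavelets and Besov balls

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, and $n$ is large.

### 2.1. Wavelet basis

We use the orthonormal basis of Cohen et al. (1993) on $[0,1]$, with scaling functions $\phi_{j,i}$ and wavelets $\psi_{j,i}$, $0\le i<2^j$. We take it of class $\mathcal C^N$ with at least $N$ vanishing moments, where $N$ is as large as needed.

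Each boundary scaling function is the restriction of a fixed finite combination of Daubechies scaling functions. Hence, with $\omega=2^J$, the $\phi_{J,i}$ extend to $\mathbb R$ in such a way that

$$
|\phi_{J,i}^{(k)}(y)|\le C\omega^{k+1/2}\mathbf 1_{\{|y-i/\omega|\le C/\omega\}},\qquad 0\le k\le N.\tag{2.1}
$$

We write $\Phi=(\phi_{J,i})_{0\le i<\omega}$, and $\|\cdot\|$ for the Euclidean norm.

### 2.2. Besov balls

Fix $s>0$, $p\in[2,\infty]$ and $r\in[1,\infty]$. The ball $B^s_{p,r}(M)$ consists of the functions on $[0,1]$ such that

$$
\|f\|_p+\Big\|\Big(2^{j(s+1/2-1/p)}\|(\langle f,\psi_{j,i}\rangle)_i\|_{\ell^p}\Big)_j\Big\|_{\ell^r}\le M.
$$

Sufficiently regular bases give equivalent norms. On this ball, the projection onto the span of the $\phi_{J,i}$ has $\mathbb L^2$ error at most $C\omega^{-s}$. With $N_0=\lfloor s\rfloor+1$, the vanishing moments also give, for $\omega\ge1$,

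$$
\|F^{(l)}\|_\infty\le A\omega^{l-s}\ \text{ for } l\in\{0,N_0\}\quad\Longrightarrow\quad F\in B^s_{p,r}(CA).\tag{2.2}
$$

## 3. Statistical framework, estimator and results

### 3.1. Statistical framework

We estimate $f$ on a compact window, normalized to be $[0,1]$. Let $I=[-1,2]$, and let $[y]$ be the point of $I$ nearest to $y$. For vectors, $[\cdot]$ acts on each coordinate.

The upper bound holds in a general setting. Let $(\theta_t,X_t,V_t)_{t\in\mathbb Z}$ be strictly stationary, with $|\theta_t|\le M$ and $X_t\in[0,1]^d$. Only $(X_t,V_t)_{1\le t\le n}$ is observed. We assume the following.

**(H1)** The $\alpha$-mixing coefficients of $(X_t,V_t)_t$ satisfy $\alpha_l\le Me^{-l/M}$. For every $F$ and $l$,
$$\mathbb V\Big(\sum_{t=1}^lF(X_t,V_t)\Big)\le Ml\,\mathbb E F(X_1,V_1)^2.$$

**(H2)** There are known functions $q_0=1,q_1,q_2,\dots$ with $\mathbb E(q_l(V_1)\mid X_1)=\mathbb E(\theta_1^l\mid X_1)$. Each conditional moment of each $|q_l(V_1)|$ given $X_1$ is bounded.

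**(H3)** The variable $[\theta_1]$ is a function of $X_1$, and $X_1$ has a density $u$ with $1/M\le u\le M$. Both $u$ and $\mu(x)=\mathbb E(\theta_1\mid X_1=x)$ oscillate by at most $M2^{-\beta j}$ on each dyadic cube of side $2^{-j}$, $j\ge2$.

**(H4)** On $(-1,2)$, the law of $\theta_1$ has a density $f\le M$, whose restriction to $[0,1]$ lies in $B^s_{p,r}(M)$.

By (H3), $\theta_1=\mu(X_1)$ as soon as either side belongs to $(-1,2)$.

Our main example is the observation-driven model. Let $(g_z)_{z\in\Theta}$ be a known family of densities on $\mathbb R$, where $\Theta\supset I$ is a compact interval. Given the past,

$$
V_t\ \text{ has density } g_{\theta_t},\qquad \theta_t=m(V_{t-1},\dots,V_{t-d}),\tag{3.1}
$$

with $m$ unknown. We use three assumptions on the noise.

**(G1)** The map $(z,v)\mapsto g_z(v)$ is positive and Lipschitz on $\Theta\times[-2,3]$. For some integrable $G$, we have $g_z\le G$ and $|g_z-g_{z'}|\le|z-z'|G$.

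**(G2)** There are functions $q_l$ with $\int q_lg_z=z^l$. Each moment of each $|q_l|$ under $g_z$ is bounded on $\Theta$.

**(G3)** The map $(z,v)\mapsto g_z(v)$ is positive and $\mathcal C^\infty$ on $I\times\mathbb R$. For each $l\ge1$, the function $H_l=\sup_{z\in I}|\partial_z^l\ln g_z|$ satisfies $\sup_{z\in I}\int e^{cH_l}g_z<\infty$ for some $c>0$.

Assumption (G3) is needed only for the lower bound. Under (G1), model (3.1) has a unique stationary law, by Lemma 5.3(b).

Let $\mathcal M(M)$ be the set of functions $m:\mathbb R^d\to\Theta$ for which (H4) holds and

$$
|m(x)-m(x')|\le M\|x-x'\|_\infty^\beta,\qquad [m(x)]=[m([x])].\tag{3.2}
$$

The second condition plays the role of the usual compact design. It holds, for instance, if $m$ depends on a subset of the lags and is at least $2$ whenever one of them leaves $I$.

### 3.2. Estimator

Fix $\rho\ge\rho_*$ such that $E:=2s+2\rho+1>2+\kappa$. Choose $\eta>0$ with $(1+\eta)(2+\kappa)<E$, and an integer $L\ge\max(s/\eta,E)$. Set

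$$
\omega=2^J\asymp n^{1/E},\qquad a_j=2^{-\beta j},\qquad K_j=2^{dj}=a_j^{-\kappa}.
$$

Let $j_0$ be the least integer with $a_{j_0}\le\omega^{-1-\eta}$, and $j_1$ the greatest with $K_{j_1}\le n$.

We use a fixed number of blocks of consecutive indices, taken in time order. The blocks and the gaps between them have length at least $cn$. For a block $\mathcal B$, define the histograms

$$
\hat u_j(x)=\frac{K_j}{|\mathcal B|}\sum_{t\in\mathcal B}\mathbf 1_{\{X_t\in Q_j(x)\}},\qquad
\hat b_j(x)=\frac{K_j}{|\mathcal B|}\sum_{t\in\mathcal B}q_1(V_t)\mathbf 1_{\{X_t\in Q_j(x)\}},
$$

where $Q_j(x)$ is the dyadic cube of side $2^{-j}$ containing $x$.

*Pilot.* Take pointwise medians over a large fixed odd number of blocks, and set

$$
\bar u=\max(\operatorname{med}\hat u_{j_0},1/M),\qquad \bar\mu=(\operatorname{med}\hat b_{j_0})/\bar u.
$$

*Increments.* From $L+1$ new blocks, indexed by superscripts, form

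$$
\hat\mu_j=\frac{\hat b_j^{(0)}}{\bar u}\sum_{l=0}^L\prod_{i=1}^l\Big(1-\frac{\hat u_j^{(i)}}{\bar u}\Big),\qquad j_0\le j\le j_1.
$$

Put $\hat\mu_{j_0-1}=\bar\mu$ and $\hat\mu_{j_1+1}=y$, where $y$ is a formal variable. Let $\hat\Delta_j=\hat\mu_j-\hat\mu_{j-1}$ for $j_0\le j\le j_1+1$. Repeat this on disjoint sets of blocks, with the same pilot, to get $L$ copies $\hat\Delta_j^{[1]},\dots,\hat\Delta_j^{[L]}$.

*Truncated powers.* For $\mathbf j=(\mathbf j_1,\dots,\mathbf j_k)\in\{j_0,\dots,j_1+1\}^k$, let $\gamma(\mathbf j)=\max_i\mathbf j_i-k^{-1}\sum_i\mathbf j_i$. Let $\mathcal J_k$ be the set of tuples with

$$
\prod_{i=1}^k(\omega a_{\mathbf j_i})\ge\omega^{-s}\max\big(2^{-\beta\gamma(\mathbf j)/2},\omega^{-\eta}\big).\tag{3.3}
$$

Consider the following polynomial in $y$:

$$
(y-\bar\mu(x))^k\quad\text{if }0\le k\le\rho,\qquad\qquad
\sum_{\mathbf j\in\mathcal J_k}\prod_{i=1}^k\hat\Delta^{[i]}_{\mathbf j_i}(x)\quad\text{if }\rho<k\le L.
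$$

Expand it, replace each $y^l$ by $q_l(v)$, and call the result $\Pi_k(x,v)$. On a last block $\mathcal B$, compute

$$
\hat{\mathbf c}=\frac1{|\mathcal B|}\sum_{t\in\mathcal B}\sum_{k=0}^L\frac{\Phi^{(k)}(\bar\mu(X_t))}{k!}\,\Pi_k(X_t,V_t).\tag{3.4}
$$

The estimator $\hat f$ is $\sum_i\hat{\mathbf c}_i\phi_{J,i}$, with its values truncated to $[0,M]$.

### 3.3. Results

**Theorem 3.1.** *Under (H1)–(H4), there is a constant $C$, depending only on the tuning constants and on the constants in the assumptions, such that*

$$
\mathbb E\|\hat f-f\|_2^2\le Cn^{-2s/(2s+2\rho+1)}.
$$

The next theorem is our main result. Let $R_n^*=\inf_{\tilde f}\sup_{m\in\mathcal M(M)}\mathbb E\|\tilde f-f\|_2^2$, where the infimum runs over all estimators based on $V_1,\dots,V_n$ from the stationary model (3.1).

**Theorem 3.2.** *Suppose that (G1)–(G3) hold and that $M$ is large enough.*

*(a) If $s>(\kappa-1)/(\kappa+2)$, in particular if $s\ge1$, then*
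$$R_n^*\asymp n^{-2s/(2s+2\rho_*+1)}.$$

*(b) Otherwise $2s+2\rho_*+1=2+\kappa$, and $R_n^*=n^{-2s/(2+\kappa)+o(1)}$.*

*The upper bounds hold for every $M$ and without (G3).*

To see where the two cases come from, put $e_k=2s+2\rho_k+1$. Then

$$
e_k=\frac{2s+2k+1+\kappa(k-1)(1+s/k)}{k}=2+\kappa+\frac{s(\kappa+2)-(\kappa-1)}k-\frac{s\kappa}{k^2}.\tag{3.5}
$$

In case (a), the supremum in (1.1) is therefore attained and $2s+2\rho_*+1>2+\kappa$. In case (b), it is only approached as $k\to\infty$.

**Remark 3.1.** Formula (1.1) gives $\rho_*=1$ if and only if $\kappa\le(4s+2)/(s+2)$. For $k\ge2$, we have $\rho_*=k$ whenever

$$
2k+\frac k{k+s}\le\kappa\le2k+2-\frac{(k+1)(k+2)}{k(k+1+s)}.
$$

Indeed, these inequalities mean that $\rho_k\ge k\ge\rho_{k+1}$, and $\rho_l$ is concave in $1/l$. For $s\ge2$ all these intervals have positive length, so the graph of $\kappa\mapsto\rho_*$ has a plateau at every positive integer. In all cases, $\lfloor(\kappa-1)/2\rfloor\le\rho_*\le(\kappa+1)/2$.

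## 4. Applications

The intervals $[0,1]$ and $I$ are normalizations. Separate affine changes of units for $\theta_t$ and $V_t$ are allowed below.

### 4.1. Density deconvolution

Let $V_t=\theta_t+\epsilon_t$, with $\theta_t=m(V_{t-1},\dots,V_{t-d})$ and with Gaussian innovations $\epsilon_t$ of known law. As in Chesneau (2013b), $\theta_t$ and $\epsilon_t$ are independent for each $t$, and the observations are exponentially $\alpha$-mixing.

**Theorem 4.1.** *The conclusions of Theorem 3.2 hold in this model.*

Thus a problem with a logarithmic rate for independent data has a polynomial rate under autoregressive dependence, although the autoregression function is unknown.

### 4.2. GARCH-type model

Let $\sigma_t^2$ be a function of the last $d$ observations, with values in a compact subinterval of $(0,\infty)$, and let $\theta_t$ be $\sigma_t^2$ in normalized units. Condition (3.2) allows, for example, the linear ARCH equation in the squared returns, capped at an arbitrarily high level, once $I$ represents a wide enough range of returns.

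**Theorem 4.2.**

*(i) If we observe the returns $\sigma_t\epsilon_t$ with standard Gaussian innovations, the conclusions of Theorem 3.2 hold.*

*(ii) Suppose that we observe $\sigma_t^2Z_t$, where the innovation $Z_t$ is a product of $\delta\ge2$ independent uniform variables on $[0,1]$. Suppose that the normalized range $[-2,3]$ of observations represents a compact interval between $0$ and the least admissible value of $\sigma_t^2$. Then the upper bounds of Theorem 3.2 hold.*

For the noise in (ii), Chesneau (2013b, Theorem 4.2) obtains the rate $(\ln n/n)^{2s/(2s+2\delta+1)}$ without using a volatility equation. On our class, the rate improves by a power of $n$ whenever $\delta>\rho_*$. For a Lipschitz ARCH(1) model, this covers every $\delta\ge2$.

## Conclusion

In observation-driven models with regular noise, the i.i.d. deconvolution rate is not the right benchmark. The degree of ill-posedness is (1.1), and it is set by the dynamics and by the smoothness of $f$.

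Our estimator uses $s$, $\beta$ and $M$. We have not treated adaptation, the cases $p<2$ and $\beta>1$, recursions with infinite memory, or the exact subpolynomial factor in Theorem 3.2(b).

## 5. Proofs

### 5.1. Intermediary results

Call a centered random function $\xi$ on $[0,1]^d$ a *noise of level $j$* if it is constant on the dyadic cubes of side $2^{-j}$ and $\mathbb E(\int F\xi)^2\le Cn^{-1}\int F^2$ for every deterministic $F$.

**Proposition 5.1.** *A noise of level $j$ satisfies $\mathbb E\xi(x)^2\le CK_j/n$. If $\xi_1,\dots,\xi_l$ are independent noises of levels $\mathbf j_1,\dots,\mathbf j_l$, then for vector-valued $F$,*

$$
\mathbb E\Big\|\int F\prod_{i=1}^l\xi_i\Big\|^2\le\frac Cn\prod_{i=2}^l\frac{K_{\mathbf j_i}}n\int\|F\|^2.
$$

*Proof.* For the first claim, take $F=K_j\mathbf 1_{Q_j(x)}$. For the second, condition on $\xi_2,\dots,\xi_l$, apply the definition to each coordinate, and then use the first claim. $\square$

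**Proposition 5.2.** *Let $P$ and $Q$ be laws of a finite sequence with the same initial distribution. Let $\chi_t^2<\infty$ be the $\chi^2$-divergence of the conditional law of the $t$-th term under $P$ from that under $Q$. For every event $A$ and every $b\ge0$,*

$$
P\Big(A\cap\Big\{\sum_t\chi_t^2\le b\Big\}\Big)^2\le e^bQ(A).
$$

*Proof.* Successive conditioning shows that $(dP/dQ)^2\prod_t(1+\chi_t^2)^{-1}$ has $Q$-expectation $1$. Apply the Cauchy–Schwarz inequality. $\square$

### 5.2. Proof of Theorem 3.1

The projection of $f$ involves integrals over $[0,1]$ only, while $\theta_1$ may have mass just outside this interval. We first fix the extensions in (2.1) so that this mass causes no bias.

*Step 0: the boundary.* Let $\mathbf c=\mathbb E\Phi(\theta_1)$. We need

$$
\Big\|\sum_i\mathbf c_i\phi_{J,i}-f\Big\|_2\le C\omega^{-s}.\tag{5.1}
$$

This requires $f$ to be smooth slightly beyond the window. **Accordingly, the Besov condition in (H4), and hence in $\mathcal M(M)$, is to be read on $I$:** $f$ is the restriction to $(-1,2)$ of a function of $B^s_{p,r}(\mathbb R)$-norm at most $M$. In (3.4) and in $\hat f$, we take for $\Phi$ the $O(\omega)$ Daubechies scaling functions $\omega^{1/2}\phi(\omega\,\cdot-i)$ whose supports meet $[0,1]$. They satisfy (2.1), and they are supported in $(-1,2)$ for large $n$. On $[0,1]$, the sum in (5.1) is then the wavelet projection on $\mathbb R$ of the extension of $f$, which proves (5.1). Implication (2.2) holds on $I$ as well.

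By orthonormality on $\mathbb R$, and since truncation to $[0,M]$ reduces the loss, it remains to control $\|\hat{\mathbf c}-\mathbf c\|$.

*Step 1: pilot and decoupling.* By (H1)–(H3), the centered histograms of level $j$ are noises of level $j$. On a given cube, each pilot histogram therefore deviates from its mean by more than $a_{j_0}$ with probability at most $Ca_{j_0}^{-2-\kappa}/n\le Cn^{-c}$.

A median over $2T+1$ blocks fails only if $T+1$ blocks fail. By mixing, this has probability at most $Cn^{-c(T+1)}$. For $T$ large, a union bound gives a pilot event $\mathcal G$ of probability at least $1-C/n$ on which

$$
\|\bar u-u\|_\infty+\|\bar\mu-\mu\|_\infty\le Ca_{j_0}.
$$

The complement of $\mathcal G$ contributes at most $C/n$ to the MISE.

Split (3.4) according to the cube of level $j_1$ that contains $X_t$. This writes $\mathbf 1_{\mathcal G}\|\hat{\mathbf c}-\mathbf c\|^2$ as a sum of at most $n^C$ products. Each product has one factor depending on the pilot blocks and one factor for each other block, and every fixed moment of these factors is polynomial in $n$. By repeated use of Lemma 5.3(a), making these groups independent changes the expectation by $O(n^Ce^{-cn})$.

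From now on we assume this independence and condition on a pilot in $\mathcal G$.

*Step 2: the increments.* Let $u_j$ and $b_j$ be the averages of $u$ and $\mu u$ over the cubes of level $j$. For $j_0\le j\le j_1$,

$$
\mu_j:=\mathbb E\hat\mu_j=\frac{b_j}{u_j}\Big(1-\Big(1-\frac{u_j}{\bar u}\Big)^{L+1}\Big).
$$

Since $a_{j_0}^{L+1}\le C/n\le Ca_j$, we have $\|\mu_j-\mu\|_\infty\le Ca_j$. Write each histogram as its mean plus a noise. Proposition 5.1 and $K_j\le n$ then show that $\hat\mu_j-\mu_j$ is a noise of level $j$.

Put $\mu_{j_0-1}=\bar\mu$, $\mu_{j_1+1}=\mu$ and $\Delta_j=\mu_j-\mu_{j-1}$. Then $\sum_j\Delta_j=\mu-\bar\mu$, $\|\Delta_j\|_\infty\le Ca_j$, and

$$
\hat\Delta_j^{[i]}=\Delta_j+\xi_j^{[i]}+(y-\mu)\mathbf 1_{\{j=j_1+1\}}.\tag{5.2}
$$

Here $\xi_j^{[i]}$ is a noise of level $j$, and these noises are independent for different $i$.

Wherever $\Phi^{(k)}(\bar\mu(X_t))\ne0$, we have $\theta_t=\mu(X_t)$. On that set, the substitution $y^l\mapsto q_l(V_t)$ is conditionally unbiased for evaluation at $y=\mu(X_t)$.

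*Step 3: bias.* By (2.1) and $f\le M$, each coordinate of $\int\Phi^{(k)}(\bar\mu)Fu$ is at most $C\omega^{k-1/2}\|F\|_\infty$ in absolute value. Hence

$$
\Big\|\int\Phi^{(k)}(\bar\mu)Fu\Big\|\le C\omega^k\|F\|_\infty.\tag{5.3}
$$

Expand $\mathbf c=\int\Phi(\mu)u$ around $\bar\mu$ to order $L$. By the same argument, the remainder has norm at most $C(\omega a_{j_0})^{L+1}\le C\omega^{-s}$.

The terms of order $k\le\rho$ are estimated without bias. For $k>\rho$, (5.3) bounds the bias by $C\sum_{\mathbf j\notin\mathcal J_k}\prod_i(\omega a_{\mathbf j_i})$. Set

$$
D(\mathbf j)=\omega^s2^{\beta\gamma(\mathbf j)/2}\prod_i(\omega a_{\mathbf j_i}).
$$

Adding $1$ to every index preserves $\gamma$ and multiplies $D$ by $2^{-\beta k}$. Modulo such shifts, the number of tuples with $\gamma\le x$ is polynomial in $x$. Therefore, for all $c,c'>0$,

$$
\sum_{\mathbf j}2^{-c\gamma(\mathbf j)}\min\big(D(\mathbf j),1/D(\mathbf j)\big)^{c'}\le C.\tag{5.4}
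$$

A tuple outside $\mathcal J_k$ either has $D<1$, or has a product smaller than $\omega^{-s-\eta}$. Tuples of the first kind contribute $C\omega^{-s}$ by (5.4). There are $O((\ln n)^k)$ tuples of the second kind. The total bias is thus at most $C\omega^{-s}$.

*Step 4: variance.* A term of order $k\le\rho$ has variance at most $C\omega^{2k+1}/n\le C\omega^{-2s}$.

Now let $k>\rho$, so that $k\ge2$, and let $\mathbf j\in\mathcal J_k$. Expand the product by (5.2). In a resulting term, let $S$ be the set of factors where $\Delta_j$ was not chosen, and let $l=|S|$. Let $S^-$ be $S$ with one element of highest level removed, with $S^-=\emptyset$ if $S=\emptyset$.

The contribution of this term to (3.4) has variance at most

$$
C\,\frac{\omega^{2l+1}}n\prod_{i\in S^-}\frac{K_{\mathbf j_i}}n\ \prod_{i\notin S}(\omega a_{\mathbf j_i})^2.\tag{5.5}
$$

To see this, condition on the noises. The expected conditional variance is bounded using (H1), (H2) and the pointwise bound of Proposition 5.1, because $K_j\le2^dn$ at every level and $K_{j_1+1}\ge n$. The conditional mean vanishes if a factor $y-\mu$ occurs, and is deterministic if $S=\emptyset$. In the remaining case it is controlled by the second bound of Proposition 5.1.

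If $l>\rho$, then (1.1) forces $\rho_l\le\rho$. By (3.5),

$$
\omega^{2l+1}n^{-l}\omega^{\kappa(l+s)(1-1/l)}=\omega^{-2s}(\omega^{e_l}/n)^l\le C\omega^{-2s}.\tag{5.6}
$$

Suppose first that $l<k$. The last product in (5.5) is at most $\omega^{-2\eta}$. If $l\le\rho$, the rest of (5.5) is at most $C\omega^{-2s}$. If $l>\rho$, (3.3) gives $\prod_{i\in S}(\omega a_{\mathbf j_i})\ge\omega^{-s}$, so that

$$
\prod_{i\in S^-}K_{\mathbf j_i}\le\Big(\prod_{i\in S}K_{\mathbf j_i}\Big)^{1-1/l}\le\omega^{\kappa(l+s)(1-1/l)},
$$

and (5.6) applies. In both cases the standard deviation is at most $C\omega^{-s-\eta}$. There are only $O((\ln n)^L)$ such terms.

Suppose finally that $l=k$. Since $D(\mathbf j)\ge1$,

$$
\prod_{i\in S^-}K_{\mathbf j_i}=2^{-d\gamma(\mathbf j)}\Big(\prod_{i=1}^kK_{\mathbf j_i}\Big)^{1-1/k}\le\omega^{\kappa(k+s)(1-1/k)}\,2^{-d\gamma(\mathbf j)/2}D(\mathbf j)^{-\kappa/2}.
$$

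By (5.6) and (5.4), the standard deviations of these terms sum to at most $C\omega^{-s}$. Minkowski's inequality completes the proof. $\square$

### 5.3. Proof of Theorem 3.2: upper bounds

Let $U_t$ be auxiliary independent uniform variables on $[0,1]$. Define

$$
W_t=\begin{cases}U_t/4,&V_t<-1,\\ 1/4+(V_t+1)/6,&V_t\in I,\\ (3+U_t)/4,&V_t>2,\end{cases}
\qquad X_t=(W_{t-1},\dots,W_{t-d}).
$$

We check (H1)–(H3), with a larger $M$.

By (G1), the chain formed by the last $d+1$ pairs $(V_t,U_t)$ satisfies Doeblin's condition uniformly in $m$. Lemma 5.3(b) gives (H1). Assumption (G2) gives (H2). By (3.2), $[\theta_t]$ is a function of $X_t$. The conditional density of $W_t$ given the past is bounded above and below, and hence so is $u$.

Given the earlier past, the lags have density $\prod_{i=1}^dg_{m(v_{i+1},\dots,v_{i+d})}(v_i)$. On a dyadic cube of side $2^{-j}\le1/4$, each lag either lies in $I$ or lies in a fixed tail. Up to constant factors, $u$ and $\mu u$ are the integrals of this product, multiplied by $1$ or by $m(v_1,\dots,v_d)$, over the tail coordinates and the earlier past.

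Moving the other coordinates by $O(2^{-j})$ changes every value of $m$ by $O(2^{-\beta j})$. By (G1), the integrand changes by at most $C2^{-\beta j}\prod_{\rm tail}G(v_i)$. This proves (H3).

Apply Theorem 3.1 with $\rho=\rho_*$ in case (a), and with any $\rho>\rho_*$ in case (b). Averaging over the $U_t$ removes the randomization without increasing the MISE. $\square$

### 5.4. Proof of Theorem 3.2: lower bounds

Fix $k$ such that $k=1$ or $\rho_k>1$, and put $E_k=\min(2s+2k+1,e_k)$. It suffices to prove that

$$
R_n^*\ge c_kn^{-2s/E_k}\qquad\text{for }M\ge M_0,\tag{5.7}
$$

with $M_0$ independent of $k$. Other constants may depend on $k$.

Let $\omega=\lceil C_1n^{1/E_k}\rceil$, and let $a$ lie between $\frac12c_1\omega^{-1-s/k}$ and $c_1\omega^{-1-s/k}$. We first choose $c_1$ small, and then $C_1$ large.

Fix a nonzero smooth function $\bar\tau$ with values in $[0,1]$ and support in $(0,1)$. By Lemma 5.3(d), there is a set $\mathcal T$ of at least $2^{\omega/8}$ functions

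$$
\tau(y)=\sum_{i=0}^{\omega-1}\varepsilon_i\,\bar\tau\big(2\omega(y-1/4)-i\big),\qquad\varepsilon_i\in\{0,1\},
$$

any two of which differ in at least $\omega/8$ coefficients.

In Steps 1–5 we assume $k\ge2$. Then $\kappa(1+s/k)>2s+1$, and in particular $\kappa>1$.

*Step 1: a random perturbation.* Let $A=(1,1+\lambda)$, with $\lambda>0$ small and fixed, and let $B=(0,1)\times A^{d-1}$. Put $h=a^{1/\beta}\le a$, adjusting $a$ so that $\lambda/h$ is an integer.

Divide $A^{d-1}$ into cubes of side $h$. Each defines a column in the direction of $x_1$; for $d=1$ there is a single column. Cut each column into cubes of side $h$, called cells, using an independent uniform offset in $[0,h]$. Keep the cells whose centers have first coordinate in $[1/8,7/8]$. On a cell with center $x^c$, put $\Psi(x)=1/2-\|x-x^c\|_\infty/h$.

For $i\in\{0,1\}$, let $\nu_i$ give mass $2^{1-k}\binom kl$ to the point $1/4+l/(4k)$, for each $0\le l\le k$ with $l\equiv i \pmod 2$. The integral form of the $k$-th finite difference gives

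$$
\int F\,d(\nu_1-\nu_0)=c_k'\int F^{(k)}\,d\nu',\tag{5.8}
$$

where $c_k'\ne0$ and $\nu'$ is a probability on $[1/4,1/2]$.

Let $\zeta$ be smooth, with values in $[0,1]$, supported in $[1/8,7/8]$ and equal to $1$ on $[1/4,3/4]$. Given the offsets, attach to the cells independent amplitudes $\xi_c$ with laws

$$
(1-\zeta(x_1^c))\delta_0+\zeta(x_1^c)\nu_0+\tau(x_1^c)(\nu_1-\nu_0).\tag{5.9}
$$

Set $\tilde m(x)=x_1+a\xi_c\Psi(x)$ on the cell $c$, and $\tilde m(x)=[x_1]$ outside the cells. Since $\Psi$ vanishes on the cell boundaries and $a=h^\beta$, the Hölder constant of $\tilde m$ is bounded independently of $k$.

*Step 2: the target densities.* For a probability $\pi$ on $I$, put

$$
u_\pi=\int g_z\,\pi(dz),\qquad w_\pi(x)=u_\pi(x_d)\prod_{i<d}g_{x_{i+1}}(x_i)\quad(x\in B),
$$

$$
\mathcal K\pi=\int\delta_{[v]}\,u_\pi(v)\,dv+\int_B(\delta_{\tilde m(x)}-\delta_{x_1})\,w_\pi(x)\,dx.
$$

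For $d\ge2$ and $\lambda$ small, the subtracted measure has density at most $u_\pi$. For $d=1$ this is automatic. Thus $\mathcal K$ is a Markov kernel on $I$, and its density on $(-1,0)$ is bounded below.

The same holds for the average of $\mathcal K$ over offsets and amplitudes. This average therefore has a unique invariant law $\pi_\tau$, which is not random. We write $u$ and $w$ for $u_{\pi_\tau}$ and $w_{\pi_\tau}$. Their derivatives of any fixed order are uniformly bounded on $I$ and on $B$ respectively.

For fixed $x=(x_1,x')$, the relative position $v=(x_1-x_1^c)/h$ is uniform on $[-1/2,1/2]$, and $\Psi$ is a function of $(v,x')$. Put $\Gamma_F(y)=w(y,x')F(y-hv)$. On $(-1,2)$, the law $\pi_\tau$ has density $f_\tau=S_\tau+D_\tau$, where

$$
\begin{aligned}
S_\tau(y)&=u(y)+\iiint\big(\Gamma_\zeta(y-a\xi\Psi)-\Gamma_\zeta(y)\big)\,\nu_0(d\xi)\,dv\,dx',\\
D_\tau(y)&=\iiint\Gamma_\tau(y-a\xi\Psi)\,(\nu_1-\nu_0)(d\xi)\,dv\,dx'.
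\end{aligned}
$$

The $\mathcal C^{N_0}$-norm of $S_\tau$ is bounded independently of $k$, and $S_\tau=u+O(a)$. By (5.8) and $a\omega\to0$,

$$
\|D_\tau^{(l)}\|_\infty\le Ca^k\omega^{k+l}\quad(l\le N_0),\qquad D_\tau=a^k\big(P_\tau\tau^{(k)}+o(\omega^k)\big).\tag{5.10}
$$

Here $P_\tau(y)=(-1)^kc_k'\iint\Psi^kw(y,x')\,dv\,dx'$ is uniformly Lipschitz and bounded away from zero.

For $c_1$ small, (2.2) shows that $f_\tau$ satisfies (H4), on all of $I$, with a constant independent of $k$. Also $f_\tau\ge u/2\ge c$.

To separate these densities, choose a bounded $\varphi$ supported in $[0,1]$, orthogonal to polynomials of degree less than $N_0$, with $\int\varphi\bar\tau^{(k)}=1$. This is possible because $\bar\tau^{(k)}$ is not a polynomial. Consider

$$
2\omega\int f_\tau(y)\,\varphi\big(2\omega(y-1/4)-i\big)\,dy.
$$

The contribution of $S_\tau$ is $O(\omega^{-N_0})$. By (5.10), the whole quantity is $o(\omega^{-s})$ if $\varepsilon_i=0$, and at least $c\omega^{-s}$ in absolute value if $\varepsilon_i=1$. The Cauchy–Schwarz inequality on each subinterval gives

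$$
\|f_\tau-f_{\tau'}\|_2\ge2c_2\omega^{-s}\qquad(\tau\ne\tau'\text{ in }\mathcal T).\tag{5.11}
$$

*Step 3: making the stationary density exactly $f_\tau$.* On $(0,1)$, the measure $\mathcal K\pi_\tau$ has a density bounded independently of $k$. Indeed, on a cell with $\xi_c\ne0$, the function $\tilde m$ is affine on each of $2d$ pieces, with gradient of norm at least $ca/h$. This uses $\xi_c\in[1/4,1/2]$ and the fact that either $a=h$ or $a/h\to\infty$. The cell thus contributes a density at most $Ch^d/a$, and at most $Cah^{-d}$ cells reach a given level.

Let $\tilde F$ and $F_\tau$ be the distribution functions of $\mathcal K\pi_\tau$ and $\pi_\tau$. They agree at $0$ and at $1$, and $\mathbb E\tilde F=F_\tau$. We claim that, with probability at least $1/2$,

$$
\|\tilde F-F_\tau\|_\infty\le C\sqrt{ah^d\ln\omega}.\tag{5.12}
$$

Fix $y$. Given the offsets, $\tilde F(y)$ is a constant plus at most $Cah^{-d}$ independent terms of size $O(h^d)$. Hoeffding's inequality controls these on the scale $\sqrt{ah^d}$.

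Next, the conditional mean contribution of a column with offset $U$ is $\sum_iT(U+ih)$. Here $T(z)$ is the mean of $\int w\,(\mathbf 1_{\{\tilde m\le y\}}-\mathbf 1_{\{x_1\le y\}})$ over a cell centered at $z$. For a fixed relative position and amplitude, the integrand as a function of $z$ is the indicator of an interval of length at most $a$, multiplied by a bounded $C\omega$-Lipschitz function. So $T$ has total variation $O(h^d)$, and

$$
\sum_iT(U+ih)=h^{-1}\int T+O(h^d).
$$

Hoeffding's inequality over the $O(h^{1-d})$ columns controls these means on the scale $\sqrt{h^{d+1}}\le\sqrt{ah^d}$. Both distribution functions are Lipschitz on $[0,1]$, so a union bound over a grid of mesh $h^{d+1}$ proves (5.12).

Define $R=F_\tau^{-1}\circ\tilde F$ on $[0,1]$ and $R(y)=y$ elsewhere, and put

$$
m=R\circ\tilde m.
$$

The Lipschitz constant of $R$ is bounded independently of $k$, so $m$ satisfies (3.2) for $M\ge M_0$.

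Let $\pi$ be the stationary law of $\theta_t$ under $m$. Then $V_t$ has density $u_\pi$. Since $m(x)=x_1$ whenever $x_1\in A$, the lag vector has density exactly $w_\pi$ on $B$. Hence $\pi$ is the image of $\mathcal K\pi$ under $R$.

By construction, $\pi_\tau$ solves the same equation. The kernel in this equation is minorized on $(-1,0)$, so the solution is unique. Thus $m\in\mathcal M(M)$ and its latent density is $f_\tau$.

On the event (5.12), we have $\|m-\tilde m\|_\infty^2\le Ca^{1+\kappa}\ln\omega=o(a^2)$. Moreover,

$$
e_k-(1+s/k)(1+\kappa)=1-\frac{\kappa(1+s/k)-1-s}k<1.
$$

Since $n\le\omega^{e_k}$, it follows that

$$
n\|m-\tilde m\|_\infty^2=o(\omega).\tag{5.13}
$$

*Step 4: the information in the sample.* The functions $m$ and $\tilde m$ depend only on the clipped lags. We add the clipped initial lags to the data. By (G1), their stationary law is at most $C\Lambda$, where $\Lambda$ is the probability proportional to $(\mathrm{Leb}_I+\delta_{-1}+\delta_2)^{\otimes d}$.

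Let $P_m$ be the stationary law of the data, and $Q_m$ their law when the initial lags are drawn from $\Lambda$. For fixed offsets, let $\bar Q_\tau$ be the mixture of $Q_{\tilde m}$ over the amplitudes (5.9). Let $\chi_t^2$ be the conditional divergences of $\bar Q_\tau$ from $\bar Q_0$, where $\bar Q_0$ corresponds to $\tau=0$.

We show that, for every $m$ constructed on the event (5.12),

$$
\mathbb E_{P_m}\sum_{t=1}^n\chi_t^2\le Ca^{2k}h^{-d}\big(nh^d+(nh^d)^k\big).\tag{5.14}
$$

First, (G3) implies that, for all sufficiently short intervals $I'\subset I$,

$$
\int\frac{\sup_{z\in I'}|\partial_z^lg_z(v)|^2}{\inf_{z\in I'}g_z(v)}\,dv\le C,\qquad1\le l\le k.\tag{5.15}
$$

This is because $|\partial_z^lg_z|/g_z$ is bounded by a polynomial in $H_1,\dots,H_l$, and $g_z/g_{z'}\le e^{|z-z'|H_1}$.

Write $Y_t=(V_{t-1},\dots,V_{t-d})$ and $H=1+\max_{l\le k}H_l$. For a cell $c$, put

$$
S_{c,t}=\sum_{i\le t:\,Y_i\in c}\Psi(Y_i)\,\partial_z\ln g_z(V_i)\big|_{z=m(Y_i)},\qquad
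N_{c,t}=\sum_{i\le t:\,Y_i\in c}H(V_i)^2.
$$

If $Y_t$ lies in no cell, then $\chi_t^2=0$. Suppose that $Y_t\in c$. As functions of the amplitudes, both the prior and the likelihood factorize over the cells. The posterior of $\xi_c$ is therefore its prior tilted by $e^{\ell(\xi)}$, where

$$
\ell(\xi)=\sum_{i<t:\,Y_i\in c}\ln\frac{g_{V_{i-1}+a\xi\Psi(Y_i)}(V_i)}{g_{V_{i-1}}(V_i)}.
$$

Let $b=a(|S_{c,t-1}|+N_{c,t-1}^{1/2})$, and suppose that $b\le1$. For $0\le\xi\le1/2$,

$$
|\ell'(\xi)|\le a|S_{c,t-1}|+Ca^2N_{c,t-1}\le Cb,\qquad|\ell^{(l)}(\xi)|\le a^lN_{c,t-1}\le b^l\quad(2\le l\le k).
$$

Hence $c\le e^\ell\le C$, and the $k$-th derivative of $\xi^le^{\ell(\xi)}$ is $O(b^{k-l})$ for $0\le l<k$. By (5.8) and (5.9), the $l$-th posterior moments under $\bar Q_\tau$ and $\bar Q_0$ differ by at most $Cb^{k-l}$. This bound is trivial when $b>1$.

Expand the two predictive densities in $\xi$, with a remainder of order $k$. By (5.15),

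$$
\chi_t^2\le C\sum_{l=1}^ka^{2l}b^{2(k-l)}\le Ca^{2k}\big(1+|S_{c,t-1}|+N_{c,t-1}^{1/2}\big)^{2k-2}.
$$

The number of visits to $c$ is at most $N_{c,n}$, and $N_{c,n}$ is either $0$ or at least $1$. Therefore

$$
\sum_t\chi_t^2\le Ca^{2k}\sum_c\Big(N_{c,n}^k+\max_t|S_{c,t}|^{2k}\Big).
$$

Under $P_m$, the sequence $S_{c,t}$ is a martingale with quadratic variation at most $N_{c,n}$. By Lemma 5.3(c), it remains to bound $\mathbb EN_{c,n}^k$.

Given the past up to time $t-d-1$, each moment of $\mathbf 1_{\{Y_t\in c\}}H(V_t)^2$ is $O(h^d)$. Split the times into residue classes modulo $d+1$ and expand the $k$-th power within each class. This gives $\mathbb EN_{c,n}^k\le C(nh^d+(nh^d)^k)$. There are $O(h^{-d})$ cells, so (5.14) follows.

Since $h^d=a^\kappa$, (3.5) bounds the right side of (5.14) by

$$
C\omega\Big(n\omega^{-(2s+2k+1)}+(n\omega^{-e_k})^k\Big).
$$

For $C_1$ large this is at most $\omega/80$. The event $\mathcal G_\tau=\{\sum_t\chi_t^2\le\omega/20\}$ then has $P_m$-probability at least $3/4$.

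*Step 5: conclusion.* Suppose that an estimator $\tilde f$ has maximal MISE at most $c_2^2\omega^{-2s}/4$. By (5.11), the events $A_\tau=\{\|\tilde f-f_\tau\|_2<c_2\omega^{-s}\}$ are disjoint. For every $m$ built from $\tau$ on the event (5.12), Markov's inequality and Step 4 give $P_m(A_\tau\cap\mathcal G_\tau)\ge1/2$.

We have $P_m\le CQ_m$. By (5.15), the conditional divergences of $Q_m$ from $Q_{\tilde m}$ are at most $C\|m-\tilde m\|_\infty^2$. Proposition 5.2 and (5.13) yield $Q_{\tilde m}(A_\tau\cap\mathcal G_\tau)\ge e^{-o(\omega)}$.

Let $\mathbb E'$ denote the average over the offsets. Since (5.12) has probability at least $1/2$, we get $\mathbb E'\bar Q_\tau(A_\tau\cap\mathcal G_\tau)\ge e^{-o(\omega)}$. A second use of Proposition 5.2, with Jensen's inequality, gives

$$
\mathbb E'\bar Q_0(A_\tau)\ge e^{-\omega/20-o(\omega)},
$$

uniformly in $\tau$. Summing over $\mathcal T$, we obtain $1\ge2^{\omega/8}e^{-\omega/20-o(\omega)}$, which is false for large $n$. This proves (5.7) for $k\ge2$.

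*Step 6: the case $k=1$.* Let $m_\tau(x)$ be the inverse of the map $y\mapsto y+a\tau(y)$, evaluated at $[x_1]$. If $u$ is the stationary density of $V_t$ under $m_\tau$, then

$$
f_\tau(y)=u(y+a\tau(y))(1+a\tau'(y)).
$$

So (5.10) holds with $S_\tau=P_\tau=u$. As in Step 2, $m_\tau\in\mathcal M(M)$ and (5.11) holds.

Since $\|m_\tau-m_0\|_\infty\le a$, Proposition 5.2 gives $P_{m_\tau}(A_\tau)^2\le Ce^{Cna^2}Q_{m_0}(A_\tau)$. For $C_1$ large, $Cna^2\le\omega/20$, and the counting argument of Step 5 applies. $\square$

### 5.5. Proofs of Theorems 4.1 and 4.2

Both Gaussian families satisfy (G1). They satisfy (G3) because $H_l(v)\le C(1+v^2)$.

In the location model, (G2) holds with rescaled Hermite polynomials. In the scale models, $(\sigma_t^2Z_t)^l/\mathbb EZ_t^l$ is conditionally unbiased for $\sigma_t^{2l}$, where $Z_t=\epsilon_t^2$ in case (i). Linear combinations of these variables give the $q_l$.

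In case (ii), the density in the original units is

$$
g_z(v)=\frac{(\ln(z/v))_+^{\delta-1}}{(\delta-1)!\,z},\qquad v>0.
$$

It satisfies (G1) with $G(v)=C(1+|\ln v|)^{\delta-1}$ on a bounded interval. Theorem 3.2 now gives all the claims. $\square$

### Key lemmas

We have used the following classical facts. See Bradley (2007) for (a) and (b), Hall and Heyde (1980) for (c), and Tsybakov (2009) for (d).

**Lemma 5.3.**

*(a) (Davydov.) If $Y$ and $Y'$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\operatorname{Cov}(Y,Y')|\le C\alpha^{1/2}\|Y\|_4\|Y'\|_4$.*

*(b) (Doeblin, Ibragimov.) Suppose that a power of a Markov kernel is bounded below by a positive multiple of a fixed probability. Then the kernel has a unique invariant law. The $\alpha$-mixing and maximal correlation coefficients of the stationary chain decay exponentially, with constants depending only on that power and that multiple.*

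*(c) (Burkholder, Doob.) For $k\ge1$, a martingale with $S_0=0$ satisfies $\mathbb E\max_t|S_t|^{2k}\le C_k\,\mathbb E\big(\sum_t(S_t-S_{t-1})^2\big)^k$.*

*(d) (Varshamov, Gilbert.) For $\omega\ge8$, the set $\{0,1\}^\omega$ contains at least $2^{\omega/8}$ points at mutual Hamming distance at least $\omega/8$.*
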